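\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{\LARGE \bf Exact Linear Solvability of Road Traffic Games\\ with Finitely Many Drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanaka, Nekouei and Johansson showed that a log-population tax makes the mean-field limit of a road traffic game linearly solvable. We show that a randomized version of this tax removes the need for the limit. Drivers are risk neutral, share the same congestion-independent travel costs, and pass each intersection one at a time. Each link counts its vehicles with independent exponential weights, drawn afresh at every time step. For any number of drivers, the same linear recursion then solves the game exactly: in every Nash equilibrium, and even in every coarse correlated equilibrium, the routes are independent samples of the mean-field policy. We also prove a converse for taxes in which each link follows an independent copy of a nonconstant, nondecreasing and asymptotically deterministic price schedule. In this class, the expected traffic split is independent of the number of drivers only if the schedule is logarithmic, and only our schedule makes the choices independent and identically distributed at every intersection.
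\end{abstract}

\section{Introduction}
Mean-field game theory \cite{huang,lasry} replaces a large population of players by a continuum. For road traffic, Tanaka, Nekouei and Johansson \cite{tnj} found a case in which the continuum model is especially simple. If the Traffic System Operator (TSO) charges each driver according to the logarithm of the fraction of vehicles that make the same turn, then a mean-field equilibrium (MFE) $Q^*$ is obtained from the backward linear recursion of a linearly solvable Markov decision process (MDP) \cite{todorov}. The policy $Q^*$ optimally trades travel cost against divergence from the TSO's reference policy, and the tax can be levied without knowledge of the travel costs.

A TSO, however, faces finitely many drivers and cannot select the equilibrium that they play. The result of \cite{tnj} says that $Q^*$ is one approximate equilibrium of the finite game. Exact equilibria can be entirely different. Section~\ref{secill} gives a network with $93$ nodes and a million drivers in which an exact equilibrium puts everyone on a road to which $Q^*$ assigns less than $0.1\%$ of the traffic.

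In this paper, we ask whether some congestion tax makes the linear recursion describe the finite game itself, exactly and in all of its equilibria. The answer is yes. We post the tax to drivers as they pass an intersection, and we count each vehicle with a random exponential weight instead of weight one. We then show that, in a natural class of taxes, exactness forces the logarithm, and independence of the drivers' choices forces the exponential weights.

\subsection{Finite populations and mean-field limits: Background}
The journal version \cite{tnpj} of \cite{tnj} proves that the MFE is strongly time-consistent. For the finite game, it proves uniqueness of the symmetric equilibrium on parallel routes and leaves general networks open. Several teams of drivers are treated in \cite{pedram}, again in the mean-field limit. Linearly solvable games with finitely many players appear in \cite{tomar}, where the costs couple the players' probability laws rather than realized counts. In general, finite games are tied to their limits by convergence theorems and error bounds; see \cite{lacker} for closed-loop equilibria and \cite{cominetti} for congestion games. The population needed for a good approximation can be exponential in the horizon \cite{yardim}.

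Our construction uses several known ideas. Independent Gumbel shocks to each individual's costs produce logit choices and the same recursion \cite{rust,fosgerau}. A TSO could imitate such shocks, but the resulting charge would ignore the traffic, and its noise would not shrink as the population grows. Our main probabilistic tool is the exponential race, that is, the superposition of Poisson processes \cite{kingman,maddison}. Routing costs that depend only on the vehicles ahead are studied in \cite{farzad}, and random prices are used to obtain a unique equilibrium of a queueing game in \cite{haviv}. Our converse builds on Yellott's theorem that three-way logit choice identifies the Gumbel law \cite{yellott}. It is also related to the characterizations of decorated Poisson processes in \cite{maillard,subag}, which start from stability properties of a point process rather than from choice frequencies.

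\subsection{Contribution of this paper}
As in \cite{tnj}, drivers are risk neutral and share travel costs that do not depend on congestion. We change the tax and the timing. Drivers pass each intersection in an order fixed before the current weights are drawn, see the current taxes, and cannot see the weights of later time steps. In this model we prove the following.

\emph{Exact solution (Theorem~\ref{thmmain}).} For every population, network and horizon, all coarse correlated equilibria have the same outcome. Routes are independent Markov chains with transition law $Q^*$, and each driver's expected cost is exactly the mean-field value. The strategy that produces this outcome secures that value against arbitrary behavior of the others, and no coalition gains by deviating from it.

\emph{Stability (Theorem~\ref{thmstab}).} In an $\epsilon$-equilibrium, the expected fraction of misplaced traffic at any time step is at most $\sqrt{2T\epsilon/\alpha}$, where $T$ is the horizon and $\alpha$ is the tax coefficient. The bound does not involve the population, the network or the costs.

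\emph{Necessity (Theorem~\ref{thmconv}).} Suppose that each link follows an independent copy of a nonconstant, nondecreasing and asymptotically deterministic price schedule. We determine all schedules for which the expected split at a three-way intersection does not depend on the number of drivers. All of them have the log-population tax as their limit. Up to scale and shift, only ours gives independent and identically distributed (i.i.d.) choices at intersections of every degree.

\section{Problem Formulation}
\label{secprob}
We keep the notation of \cite{tnj} where possible. The road network is a finite directed graph with node set $\mathcal{V}$. Node $i$ has a nonempty set $\mathcal{V}(i)$ of successors, and self-loops are allowed. There are $N\geq1$ drivers. At time $t\in\{0,\dots,T-1\}$, driver $n$ is at node $i_{n,t}$ and picks $i_{n,t+1}\in\mathcal{V}(i_{n,t})$. The initial locations are arbitrary and may be random. We write $K_t^i$ for the number of drivers at $i$ at time $t$, and $K_t^{ij}$ for the number of those who move to $j$.

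\subsection{Action costs and queues}
Moving from $i$ to $j$ at time $t$ costs $C_t^{ij}\in\mathbb{R}$, and ending at $i$ costs $C_T^i\in\mathbb{R}$. These constants are the same for all drivers and are known to them.

At each time step, the drivers at a node form a queue and move one at a time. The queues are served one after another, in a fixed order of the nodes. The order within a queue is given by any fixed, possibly randomized, rule that depends only on what happened before time $t$. Examples are a random order and the order of arrival. The position of driver $n$ in her queue is $r_{n,t}\geq1$.

\subsection{Tax mechanism}
The TSO chooses $\alpha>0$ and a reference policy $R_t^{ij}>0$ with $\sum_{j\in\mathcal{V}(i)}R_t^{ij}=1$. The tax of \cite{tnj} on link $(i,j)$ is
\begin{equation}
\label{eqold}
\alpha\big(\log K_t^{ij}-\log K_t^i-\log R_t^{ij}\big).
\end{equation}
We modify it as follows. For each link and time step, the TSO draws \emph{weights} $w_{t,1}^{ij},w_{t,2}^{ij},\dots$. All weights are independent and exponential with mean one. The weighted count of $k$ vehicles is
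\[
W_{t,k}^{ij}=w_{t,1}^{ij}+\dots+w_{t,k}^{ij}.
\]
We write $(W_k)_{k\geq1}$ for a generic sequence of this kind. Recall that $\E\log W_r=\psi(r)$ and $\mathrm{Var}(\log W_r)=\psi'(r)\leq2/r$, where $\psi$ is the digamma function.

If the $r$-th driver in the queue at $i$ becomes the $k$-th user of link $(i,j)$ at time $t$, she pays the \emph{weighted log-population tax}
\begin{equation}
\label{eqtax}
\pi_t^{ij}=\alpha\big(\log W_{t,k}^{ij}-\psi(r)-\log R_t^{ij}\big).
\end{equation}
This amount is posted for every outgoing link before she chooses. Since $W_k/k\to1$ almost surely and $\psi(r)-\log r\to0$, the tax \eqref{eqtax} approaches \eqref{eqold}, evaluated at the running counts, as these counts grow. The TSO needs to know neither the travel costs nor $N$.

\subsection{Road traffic game}
\subsubsection{Information pattern}
A random variable $\omega$ collects all private randomization and all correlating signals. The weights are independent of the initial locations, of $\omega$, and of the randomization of the queue rule, taken jointly.

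When driver $n$ moves at time $t$, she observes at least $t$, her location and the posted taxes. She may also observe any part of $\omega$, of the other drivers' locations and earlier moves, and of the weights of times $0,\dots,t$. Nobody observes the weights of later times. A strategy $\sigma_n$ is a measurable map from her observations to her moves, and $\sigma=(\sigma_1,\dots,\sigma_N)$ is a profile.

\subsubsection{Cost functionals}
The cost $J_n(\sigma)$ of driver $n$ is the expected sum of her action costs, taxes and terminal cost. It is finite, because only the integrable variables $\log W_{t,k}^{ij}$ with $k\leq N$ can occur.

\subsubsection{Solution concept}
We use a weak notion, so that uniqueness covers as many equilibria as possible.
\begin{definition}
A profile $\sigma$ is an \emph{$\epsilon$-equilibrium} if
\[
J_n(\sigma)\leq J_n(\sigma_n',\sigma_{-n})+\epsilon
\]
for every $n$ and every strategy $\sigma_n'$ that ignores $\omega$. An \emph{equilibrium} is a $0$-equilibrium.
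\end{definition}

Equilibria in this sense are the coarse correlated equilibria. They include all correlated equilibria and all pure or mixed Nash equilibria, whether or not these are symmetric, Markovian or subgame perfect.

\section{Linearly Solvable MDPs and Exponential Races}
This section recalls the linear recursion and rewrites the tax \eqref{eqtax} in terms of it. Let $\phi_T^i=e^{-C_T^i/\alpha}$ and
\begin{equation}
\label{eqphi}
\phi_t^i=\sum_{j\in\mathcal{V}(i)}R_t^{ij}e^{-C_t^{ij}/\alpha}\phi_{t+1}^j .
\end{equation}
Define
\begin{equation}
\label{eqq}
v_t^i=-\alpha\log\phi_t^i,\qquad
Q_t^{ij*}=R_t^{ij}e^{-C_t^{ij}/\alpha}\,\frac{\phi_{t+1}^j}{\phi_t^i}.
\end{equation}
By \eqref{eqphi}, $Q_t^{i*}=\{Q_t^{ij*}\}_j$ is a positive probability vector on $\mathcal{V}(i)$. The policy $Q^*$ is the MFE of \cite{tnj}, and $v_t^i$ is the mean-field cost-to-go. We put $J_n^*=\E\, v_0^{i_{n,0}}$.

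\begin{definition}
The strategy $\sigma_n^*$ picks the successor $j$ that minimizes $C_t^{ij}+\pi_t^{ij}+v_{t+1}^j$, where $\pi_t^{ij}$ is the posted tax. Ties are broken by the smallest index.
\end{definition}

Fix $t$ and $i$. We call the $k$-th use of link $(i,j)$ a \emph{slot}, and we define its \emph{level} as
\[
S_{t,k}^{ij}=W_{t,k}^{ij}/Q_t^{ij*}.
\]
On each link, slots are taken in increasing order of level. By \eqref{eqtax} and \eqref{eqq}, for a driver in position $r$ who takes this slot,
\begin{equation}
\label{eqkey}
C_t^{ij}+\pi_t^{ij}+v_{t+1}^j=v_t^i+\alpha\big(\log S_{t,k}^{ij}-\psi(r)\big).
\end{equation}
The levels of all slots leaving $i$ are almost surely distinct. List them as $M_{t,1}^i<M_{t,2}^i<\cdots$, and let $\ell_{t,r}^i\in\mathcal{V}(i)$ indicate the link to which the $r$-th one belongs.

\begin{lemma}
\label{lemrace}
The sequence $(M_{t,r}^i)_r$ has the law of $(W_r)_r$. The labels $(\ell_{t,r}^i)_r$ are i.i.d.\ with law $Q_t^{i*}$ and are independent of $(M_{t,r}^i)_r$.
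\end{lemma}
\begin{proof}
The levels on the links $(i,j)$ form independent Poisson processes with rates $Q_t^{ij*}$, which sum to one. The claim is the superposition and coloring theorem for these processes; see \cite{kingman} or \cite[Theorem~7]{maddison}.
\end{proof}

The law of $M_{t,r}^i$ does not depend on the costs. This is why the TSO can cancel the effect of queue position with the universal constant $\psi(r)$.

\section{Exact Equilibrium}
\subsection{Cost of an arbitrary profile}
Let $S_{n,t}$ be the level of the slot that driver $n$ takes at time $t$. Let $M_{n,t}=M_{t,r}^i$, where $i=i_{n,t}$ and $r=r_{n,t}$, and put
\[
\Delta_t^i=\sum_{n:\,i_{n,t}=i}\log\frac{S_{n,t}}{M_{n,t}} .
\]
Let $\mathcal{F}_t$ be the $\sigma$-field generated by all the underlying randomness other than the weights of times $t,\dots,T-1$. Under any profile, the locations and queue positions at time $t$ are $\mathcal{F}_t$-measurable, while the weights of time $t$ are independent of $\mathcal{F}_t$.

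\begin{lemma}
\label{lemcost}
The following hold for every profile $\sigma$.
\begin{itemize}
\item[(a)] $J_n(\sigma)=J_n^*+\alpha\sum_t\E\log(S_{n,t}/M_{n,t})$.
\item[(b)] A driver who uses $\sigma_n^*$ takes the lowest free slot at her node, and $S_{n,t}\leq M_{n,t}$.
\item[(c)] $\Delta_t^i\geq0$, with equality only if the slots taken are the $K_t^i$ lowest ones. Moreover,
\begin{equation}
\label{eqsum}
\sum_n\big(J_n(\sigma)-J_n^*\big)=\alpha\sum_{t,i}\E\Delta_t^i .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a). Sum \eqref{eqkey} along the route of driver $n$ and use $v_T^i=C_T^i$. Her realized cost is
\[
v_0^{i_{n,0}}+\alpha\sum_t\big(\log S_{n,t}-\psi(r_{n,t})\big).
\]
By Lemma~\ref{lemrace}, $\E[\log M_{n,t}\mid\mathcal{F}_t]=\psi(r_{n,t})$, which gives (a).

(b). By \eqref{eqkey}, $\sigma_n^*$ picks the link whose next slot is lowest, and this is the lowest free slot. In position $r$, only $r-1$ slots have been taken, so one of the $r$ lowest is still free.

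(c). The $K_t^i$ drivers take distinct slots, whereas their values $M_{n,t}$ are the $K_t^i$ lowest levels. This proves the first claim. Summing (a) over $n$ gives \eqref{eqsum}.
\end{proof}

\subsection{Equilibria of the $N$-player game}
The next theorem is our main result.

\begin{theorem}
\label{thmmain}
Consider the game of Section~\ref{secprob} with the tax \eqref{eqtax} and any $N\geq1$.
\begin{itemize}
\item[(a)] $J_n(\sigma_n^*,\sigma_{-n})\leq J_n^*$ for every $\sigma_{-n}$, and $\sum_nJ_n(\sigma)\geq\sum_nJ_n^*$ for every $\sigma$.
\item[(b)] $J_n(\sigma^*)=J_n^*$, and no set of drivers can lower the sum of its costs by a joint deviation from $\sigma^*$. In particular, $\sigma^*$ is a Nash equilibrium. It is subgame perfect when the history is public.
\item[(c)] Under $\sigma^*$, given the initial locations, the $N$ routes are independent Markov chains with transition law $Q^*$. A driver in position $r$ who takes link $(i,j)$ pays
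\[
\alpha\log\big(Q_t^{ij*}/R_t^{ij}\big)+\eta .
\]
Given $\mathcal{F}_t$ and her link, $\eta$ has mean zero and variance $\alpha^2\psi'(r)\leq2\alpha^2/r$.
\item[(d)] In every equilibrium, almost surely every move is the one prescribed by $\sigma^*$. Hence every equilibrium has the costs $J_n^*$ and the outcome described in (c).
\end{itemize}
\end{theorem}
\begin{proof}
(a). The first inequality follows from Lemma~\ref{lemcost}(a) and (b). The second follows from Lemma~\ref{lemcost}(c).

(b). The two inequalities in (a) give $J_n(\sigma^*)=J_n^*$. If a set $\mathcal{A}$ of drivers deviates, each $n\notin\mathcal{A}$ still has cost at most $J_n^*$, while the total cost is at least $\sum_nJ_n^*$. Thus the total cost of $\mathcal{A}$ is at least $\sum_{n\in\mathcal{A}}J_n^*$.

For subgame perfection, suppose that driver $n$ is about to move at time $t$ after an arbitrary history, and that the others use $\sigma^*$ from then on. Apply what we have just proved to the game that starts at time $t+1$. If she moves to $j$, her expected cost from time $t+1$ on is at least $v_{t+1}^j$, with equality under $\sigma_n^*$, wherever the others are. Hence $\sigma_n^*$ is also optimal at time $t$.

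(c). By Lemma~\ref{lemcost}(b) and induction on $r$, the $r$-th driver at $i$ takes the slot of level $M_{t,r}^i$ and moves to $\ell_{t,r}^i$. Distinct drivers correspond to distinct pairs $(i,r)$, and distinct nodes use independent weights. By Lemma~\ref{lemrace}, given $\mathcal{F}_t$, the moves at time $t$ are therefore independent and distributed according to $Q_t^*$. This proves the first claim. The second follows from \eqref{eqtax} and Lemma~\ref{lemrace}, with $\eta=\alpha(\log M_{t,r}^i-\psi(r))$.

(d). Let $\sigma$ be an equilibrium. Then
\[
J_n(\sigma)\leq J_n(\sigma_n^*,\sigma_{-n})\leq J_n^*\quad\text{for all } n.
\]
By Lemma~\ref{lemcost}(c), it follows that
\begin{equation}
\label{eqtight}
J_n(\sigma_n^*,\sigma_{-n})=J_n^*\quad\text{for all } n,
\end{equation}
and that all $\Delta_t^i$ vanish almost surely.

Suppose that, with positive probability, some move differs from the one prescribed by $\sigma^*$. Consider the first such move, made at time $t$ and node $i$ from position $r$. The $r-1$ lowest slots have been taken, and this move leaves the slot of level $M_{t,r}^i$ free. Since $\Delta_t^i=0$, the queue does not end there. Thus there are a driver $n$, a time $t$ and an event $A$ of positive probability on which the first deviating move is made at time $t$ by the driver just ahead of $n$.

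Now run the profile $(\sigma_n^*,\sigma_{-n})$ with the same randomness. On $A$, all earlier moves of driver $n$ already agreed with $\sigma_n^*$, so the play is unchanged until she moves at time $t$. She then takes the slot of level
\[
M_{t,r}^i<M_{t,r+1}^i=M_{n,t}.
\]
By Lemma~\ref{lemcost}(a) and (b), $J_n(\sigma_n^*,\sigma_{-n})<J_n^*$. This contradicts \eqref{eqtight}.
\end{proof}

Although the routes are independent, the drivers do interact: each of them raises the price of her link for those behind her. The following remarks record some consequences. Let $G_t^{ij}(m)$ be the number of the $m$ lowest slots at $(t,i)$ that lie on link $(i,j)$.

\begin{remark}
The tax compensates for unresponsive vehicles. Suppose that the first vehicles in a queue of length $m$ ignore the tax, and that at most $G_t^{ij}(m)$ of them take each link $(i,j)$. If the rest use $\sigma^*$, they fill the remaining slots among the $m$ lowest. The final counts are then exactly $G_t^{ij}(m)$, as if everyone had responded.
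\end{remark}

\begin{remark}
The solution also applies to simultaneous moves. Suppose that the weights of each time step are published at its start and that all drivers then choose at once, with $k$ and $r$ in \eqref{eqtax} still read off the queue order. If the history is public, a subgame perfect equilibrium exists, and each one has the outcome in Theorem~\ref{thmmain}(c). To see this, assume inductively that the cost-to-go from $(t+1,j)$ is $v_{t+1}^j$ after every history. By \eqref{eqkey}, the lowest slot is almost surely strictly dominant for the first driver. The second lowest is then the unique best reply of the second driver, and so on. By Lemma~\ref{lemrace}, the resulting cost-to-go is $v_t^i$.
\end{remark}

\subsection{Approximate equilibria}
Let $K_t^{ij*}$ denote the link counts that $\sigma^*$ produces from the same weights and initial locations. By Theorem~\ref{thmmain}, these are the counts of $N$ independent drivers who follow $Q^*$.

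\begin{theorem}
\label{thmstab}
In every $\epsilon$-equilibrium of the game in Theorem~\ref{thmmain}, and for every $t<T$,
\[
\frac{1}{2N}\,\E\sum_{i,j}\big|K_t^{ij}-K_t^{ij*}\big|\leq\sqrt{\frac{2(t+1)\epsilon}{\alpha}} .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thmmain}(a), $J_n(\sigma)\leq J_n^*+\epsilon$. Hence \eqref{eqsum} gives $\sum_{\tau,i}\E\Delta_\tau^i\leq N\epsilon/\alpha$.

Fix $(\tau,i)$ and put $m=K_\tau^i$. Let $U$ be the set of ranks $r\leq m$ whose slots remain free, and let $u_\tau^i=|U|$. Exactly $u_\tau^i$ slots of rank above $m$ are taken, so
\[
\Delta_\tau^i\geq\sum_{r\in U}Z_r,\qquad Z_r=\log\frac{M_{\tau,m+1}^i}{M_{\tau,r}^i}.
\]
For every $\lambda>0$, it follows that
\[
\lambda u_\tau^i\leq\Delta_\tau^i+\sum_{r=1}^m\max(\lambda-Z_r,0).
\]
Given $\mathcal{F}_\tau$, the ratios $M_{\tau,r}^i/M_{\tau,m+1}^i$, $r\leq m$, are the order statistics of $m$ independent uniform variables on $(0,1)$. So, up to order, the $Z_r$ are independent exponentials with mean one, and the last sum has conditional mean at most $m\lambda^2/2$. Summing over $i$ and $\tau\leq t$, we obtain
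\[
\lambda\sum_{\tau\leq t}\sum_i\E u_\tau^i\leq\frac{N\epsilon}{\alpha}+\frac{(t+1)N\lambda^2}{2}.
\]
Optimizing over $\lambda$ gives
\begin{equation}
\label{equ}
\sum_{\tau\leq t}\sum_i\E u_\tau^i\leq N\sqrt{2(t+1)\epsilon/\alpha}.
\end{equation}

It remains to show that the network does not amplify these errors. On each link, the slots taken form an initial segment, and so do the slots of rank at most $m$. Therefore
\[
\sum_j|K_\tau^{ij}-G_\tau^{ij}(K_\tau^i)|=2u_\tau^i .
\]
Since each $G_\tau^{ij}$ is nondecreasing,
\[
\sum_j|G_\tau^{ij}(m)-G_\tau^{ij}(m')|=|m-m'|.
\]
Also, $K_\tau^{ij*}=G_\tau^{ij}(K_\tau^{i*})$, where $K_\tau^{i*}=\sum_jK_\tau^{ij*}$. Put $\delta_\tau=\sum_{i,j}|K_\tau^{ij}-K_\tau^{ij*}|$ and $\delta_{-1}=0$. These identities give
\[
\delta_\tau\leq2\sum_iu_\tau^i+\sum_i|K_\tau^i-K_\tau^{i*}|\leq2\sum_iu_\tau^i+\delta_{\tau-1}.
\]
Summing over $\tau\leq t$ and using \eqref{equ} proves the theorem.
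\end{proof}

\section{Necessity of the Weighted Tax}
\subsection{Taxes for which the mean-field model is exact}
We now drop the logarithm and the exponential weights, and ask which taxes give a traffic split that is independent of the population.

\begin{definition}
A \emph{schedule} is a random real sequence $\xi_1\leq\xi_2\leq\cdots$ such that $\xi_k-c_k\to0$ in probability for some constants $c_k$. We exclude the trivial case in which all $\xi_k$ equal one deterministic constant.
\end{definition}

The convergence condition says that the randomness of the tax vanishes in heavy traffic. Each link $j$ receives an independent copy $\xi^j$ of the schedule. Its $k$-th user pays $\xi_k^j$, plus a constant attached to the link, plus any amount that does not depend on her choice. The tax \eqref{eqtax} has $\xi_k=\alpha\log W_k$. The running-count version of \eqref{eqold} has $\xi_k=\alpha\log k$, and every other nonconstant, nondecreasing deterministic price list is allowed as well.

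It suffices to test a schedule at one intersection with $d$ outgoing links and $T=1$. Let $\rho_j$ be the total cost of link $j$, including its tax constant. Each driver takes the cheapest link, so the choice $\ell_r$ of the $r$-th driver is the link of the $r$-th smallest number $\rho_j+\xi_k^j$. Call $\rho\in\mathbb{R}^d$ \emph{generic} if, almost surely, no two such numbers on different links coincide. This excludes only countably many values of each $\rho_j-\rho_l$.

\begin{definition}
A schedule is \emph{exact at degree $d$} if, for every generic $\rho\in\mathbb{R}^d$, the expected fraction of the $N$ drivers on each link does not depend on $N$. Equivalently, the law of $\ell_r$ does not depend on $r$.
\end{definition}

\begin{theorem}
\label{thmconv}
Let $\xi$ be a schedule.
\begin{itemize}
\item[(a)] It is exact at degree three if and only if there are $\alpha>0$, $\theta\in\mathbb{R}$ and i.i.d.\ positive integers $B_1,B_2,\dots$, independent of $(W_k)$, such that for each $k$,
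\begin{equation}
\label{eqclass}
\xi_k\eqd\theta+\alpha\log W_{\nu(k)},
\end{equation}
where $\nu(k)=\min\{m:B_1+\dots+B_m\geq k\}$. In that case it is exact at every degree, with
\begin{equation}
\label{eqlogit}
\Pr(\ell_r=j)=e^{-\rho_j/\alpha}\Big/\sum\nolimits_le^{-\rho_l/\alpha},
\end{equation}
and $\xi_{\lceil qm\rceil}-\xi_m\to\alpha\log q$ in probability as $m\to\infty$, for every $q>0$.
\item[(b)] The choices $\ell_1,\ell_2,\dots$ are i.i.d.\ for every degree and every generic $\rho$ if and only if the whole sequence $(\xi_k)$ has the law of $(\theta+\alpha\log W_k)$ for some $\alpha>0$ and $\theta\in\mathbb{R}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{appconv}.
\end{proof}

Exactness does not mention logarithms or linearity. Yet it forces the large-population limit of the tax to be the one proposed in \cite{tnj}, and the split to be the one-step form of \eqref{eqq}. The additional laws in (a) arise, for example, when the counter advances once per random batch of vehicles. Part (b) removes this freedom.

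\subsection{The role of timing}
Two other formats are natural: a tax computed from the final counts, as in \cite{tnj}, and random link taxes announced before departure. The next result shows that neither makes $Q^*$ exact in all instances. In both cases the tax is fixed without knowledge of the costs.

We use the \emph{ladder network} of length $L$. Its origin has two successors: a bypass node with a self-loop, and a node $a_0$. For $l=1,\dots,L$, the node $a_{l-1}$ has two successors, both of which lead only to $a_l$. The node $a_L$ has a self-loop, $T=2L+1$, and $R$ is uniform. The routes from the origin are the bypass and $2^L$ ladder routes, indexed by $x\in\{0,1\}^L$.

\begin{proposition}
\label{proptime}
\begin{itemize}
\item[(a)] Let $N$ drivers choose simultaneously between two links, with $T=1$. Let each pay a fixed function of her link and of the final counts. Then independent play of $Q^*$ is a Nash equilibrium for at most $N+1$ values of the cost difference between the links.
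\item[(b)] On the ladder network of length five, there is no joint law of link taxes, all announced before departure, under which the cheapest route of a lone driver has the law induced by $Q^*$ for all costs.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{apptime}.
\end{proof}

\section{Illustration}
\label{secill}
We compare the taxes \eqref{eqold} and \eqref{eqtax} on the ladder network, with all drivers starting at the origin. Entering the bypass costs $\alpha(L/3)\log2$, and all other costs are zero. By \eqref{eqphi} and \eqref{eqq}, $Q^*$ takes the bypass with probability $1/(1+2^{L/3})$.

Consider first the game of \cite{tnj}, and suppose that everyone takes the bypass. Each driver's total cost is $\alpha(1+L/3)\log2$. A driver who switches to the ladder pays $\alpha\log(2/N)$ at the origin. She is then alone, so she pays $\alpha\log2$ at each of the $L$ forks. Switching is strictly worse whenever $N<2^{2L/3}$.

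Take $L=30$, which gives $93$ nodes and $T=61$, and let $N=10^6<2^{20}$. Under \eqref{eqold}, there is an exact Nash equilibrium with all $10^6$ drivers on the bypass, while the MFE predicts about $976$. Under \eqref{eqtax}, Theorem~\ref{thmmain} shows that the bypass count in every equilibrium is binomial with parameters $10^6$ and $1/1025$. Its mean is about $976$ and its standard deviation is about $31$.

\section{Conclusion and Future Work}
When the log-population tax is posted in real time and counts vehicles with exponential weights, one linear recursion gives the outcome of every equilibrium, for any number of drivers. Among independent, identically distributed link schedules that are nondecreasing and asymptotically deterministic, it is the only nontrivial one, up to scale and shift, that gives i.i.d.\ choices at all intersections.

The analysis relies on common, congestion-independent travel costs and on a queue order that is fixed before the prices are drawn. It would be useful to know what survives when drivers with different destinations share the same counters, or when they can wait for a better price. We have also not classified exact taxes whose schedules are coupled across links.

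\appendix
\subsection{Proof of Theorem~\ref{thmconv}}
\label{appconv}
Replacing $c_k$ by the lower median of $\xi_k$, we may assume that $c_k$ is nondecreasing. Write $c(s)=c_{\lceil s\rceil}$ for $s>0$. Throughout, $w$ denotes an independent exponential variable with mean one. In Steps 1--3, we assume exactness at degree three. Letting $\rho_3\to\infty$ through generic values shows that the schedule is also exact at degree two.

\emph{Step 1: The schedule is logarithmic.}
Take two links with generic $\rho=(x,0)$. For $1\leq k\leq r$, at least $k$ of the first $r$ drivers take link $1$ if and only if $x+\xi_k^1<\xi_{r+1-k}^2$. With $D=\xi_1^2-\xi_1^1$, exactness therefore gives
\[
\frac1r\sum_{k=1}^r\Pr\big(\xi_{r+1-k}^2-\xi_k^1>x\big)=\Pr(D>x).
\]
This holds for a dense set of $x$. Reversing the index, we conclude that for an independent $k$ uniform on $\{1,\dots,r\}$,
\begin{equation}
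\label{eqD}
\xi_k^2-\xi_{r+1-k}^1\eqd D .
\end{equation}
Hence $c_k-c_{r+1-k}$ converges in law to $D$ as $r\to\infty$. This quantity is nondecreasing in $k$, so its quantile function is
\[
H_r(u)=c_{\lceil ur\rceil}-c_{r+1-\lceil ur\rceil},\qquad 0<u<1.
\]
Thus $H_r(u)\to H(u)$ at every continuity point of the left-continuous quantile function $H$ of $D$.

Put $h(\lambda)=H(\lambda/(1+\lambda))$ for $\lambda>0$. Let $u_-<\lambda/(1+\lambda)<u_+$ be continuity points of $H$, and let $r=\lceil(1+\lambda)s\rceil$. For large $s$, monotonicity of $c$ gives
\[
H_r(u_-)\leq c(\lambda s)-c(s)\leq H_r(u_+).
\]
So $c(\lambda s)-c(s)\to h(\lambda)$ as $s\to\infty$, at every continuity point of $h$. It follows that $h(\lambda\mu)=h(\lambda)+h(\mu)$ whenever $\lambda$, $\mu$ and $\lambda\mu$ are continuity points. Since $h$ is left-continuous and has countably many jumps, this holds for all $\lambda,\mu>0$. As $h$ is nondecreasing, $h(\lambda)=\alpha\log\lambda$ for some $\alpha\geq0$.

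If $\alpha=0$, then $D=0$, and \eqref{eqD} gives $\xi_k^2=\xi_{k'}^1$ almost surely for all $k,k'$. By independence, all $\xi_k$ equal one constant, which is excluded. Hence $\alpha>0$, and
\begin{equation}
\label{eqlog}
c(\lambda s)-c(s)\to\alpha\log\lambda\quad\text{for all }\lambda>0 .
\end{equation}
This gives $\xi_{\lceil qm\rceil}-\xi_m\to\alpha\log q$ in probability. It also gives $c_k\to\infty$, so that $\xi_k\to\infty$ almost surely by monotonicity.

\emph{Step 2: Reduction to a single choice.}
Fix $z\in[0,1)$, and mark each slot independently with probability $1-z$. Let $Y_j^z$ be the value of $\xi^j$ at the first marked slot of link $j$. The $Y_j^z$ are independent copies of $Y^z=\xi_\kappa$, where $\kappa$ is independent of $\xi$ and $\Pr(\kappa>k)=z^k$.

The position of the first driver who takes a marked slot has the law of $\kappa$ and is independent of the schedules. Her link is the one whose first marked slot is cheapest. Hence, for every schedule, every degree and every generic $\rho$,
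\begin{align}
&\sum_{r\geq1}(1-z)z^{r-1}\Pr(\ell_r=j)\nonumber\\
&\quad=\Pr\big(\rho_j+Y_j^z<\rho_l+Y_l^z\ \text{ for all } l\neq j\big).\label{eqmark}
\end{align}
By exactness at degree three, the law of $(Y_2^z-Y_1^z,\,Y_3^z-Y_1^z)$ does not depend on $z$. For $z=e^{-p}$, we may take $\kappa=\lceil w/p\rceil$. Then \eqref{eqlog} shows that $Y^z-c(1/p)\to\alpha\log w$ in probability as $p\to0$. So, for every $z$, the two differences have the same joint law as they would if $Y^z$ were $\alpha\log w$.

We now use the classical argument of \cite{kotlarski,yellott}. Let $f$ be the characteristic function of $Y^z$. That of $\alpha\log w$ is $f_0(s)=\Gamma(1+\mathrm{i}\alpha s)$, which never vanishes. The continuous function $\chi=f/f_0$ satisfies $\chi(0)=1$ and
\[
\chi(s)\chi(s')\chi(-s-s')=1\quad\text{for all } s,s'\in\mathbb{R}.
\]
Taking $s'=0$ gives $|\chi(s)|^2=\chi(s)\chi(-s)=1$, and then $\chi(s+s')=\chi(s)\chi(s')$. Thus $\chi(s)=e^{\mathrm{i}s\theta_z}$ for a real $\theta_z$, that is,
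\begin{equation}
\label{eqgumbel}
Y^z\eqd\theta_z+\alpha\log w .
\end{equation}

\emph{Step 3: The law of $\xi_k$.}
Let $\Lambda(x)=\#\{k:\xi_k\leq x\}$, which is finite by Step 1. Put
\[
\theta=\theta_0,\quad y=e^{(x-\theta)/\alpha},\quad g(z)=1-e^{-(\theta_z-\theta)/\alpha}.
\]
By \eqref{eqgumbel},
\begin{equation}
\label{eqpgf}
\E z^{\Lambda(x)}=\Pr(Y^z>x)=e^{-y(1-g(z))}.
\end{equation}
The generating function of $\Lambda(x)$ given $\Lambda(x)\geq1$ is $(e^{yg(z)}-1)/(e^y-1)$, which tends to $g(z)$ as $y\to0$. By the continuity theorem for generating functions, $g$ is a power series with nonnegative coefficients and $g(0)=0$. Since $\Lambda(x)$ is finite, \eqref{eqpgf} gives $g(1-)=1$. So $g$ is the generating function of a positive integer $B_1$.

By \eqref{eqpgf}, $\Lambda(x)$ has the compound Poisson law of $\sum_{m:W_m\leq y}B_m$. Therefore
\[
\Pr(\xi_k\leq x)=\Pr(\Lambda(x)\geq k)=\Pr(W_{\nu(k)}\leq y),
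\]
which is \eqref{eqclass}.

\emph{Step 4: Sufficiency.}
Conversely, \eqref{eqclass} determines the law of each $\Lambda(x)$ and gives \eqref{eqpgf}, with $g$ the generating function of $B_1$. Hence \eqref{eqgumbel} holds for every $z$. The right side of \eqref{eqmark} then equals the right side of \eqref{eqlogit}, for every $z$ and every degree. Comparing coefficients of $z$ proves \eqref{eqlogit}, and thus exactness. The constant $\alpha$ agrees with the one in Step 1, because both equal the scale of the logistic variable $D$. This proves (a).

\emph{Step 5: Independent choices.}
If $(\xi_k)\eqd(\theta+\alpha\log W_k)$, the choices are i.i.d.\ by Lemma~\ref{lemrace}. Conversely, suppose that they are always i.i.d. Then (a) applies. In particular, every $\rho$ is generic, and the whole sequence of choices has the same law as under the schedule $\theta+\alpha\log W_k$. Put $X_k=e^{(\xi_k-\theta)/\alpha}$. By \eqref{eqclass}, $X_1$ is exponential with mean one.

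Fix $s_1,\dots,s_m>0$. Take links $0,1,\dots,m$ with $\rho_0=0$ and $\rho_k=-\alpha\log s_k$. Consider the event that, for each $k\in\{1,\dots,m\}$, link $0$ is used at least $k$ times before link $k$ is first used. This event equals $\{s_kX_k^0<X_1^k \text{ for all } k\}$, so its probability is
\[
\E\exp\Big(-\sum_{k=1}^ms_kX_k\Big).
\]
The event depends only on the sequence of choices, so the same number is obtained with $W_k$ in place of $X_k$. By uniqueness of Laplace transforms, $(X_1,\dots,X_m)\eqd(W_1,\dots,W_m)$ for every $m$. This proves (b).

\subsection{Proof of Proposition~\ref{proptime}}
\label{apptime}
(a). Let $C^1$ and $C^2$ be the total costs of the links, and let $q\in(0,1)$ be the probability of link $1$ under $Q^*$. By \eqref{eqq},
\[
\alpha\log\frac{q}{1-q}=\alpha\log\frac{R^1}{R^2}-(C^1-C^2).
\]
When the others play $Q^*$, a driver's expected tax on link $1$ minus that on link $2$ is a polynomial $P(q)$ of degree at most $N-1$. Equilibrium requires $C^1-C^2+P(q)=0$, that is,
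\[
\alpha\log\frac{q}{1-q}-P(q)=\alpha\log\frac{R^1}{R^2}.
\]
The derivative of the left side vanishes only at roots of $\alpha-q(1-q)P'(q)$, a nonzero polynomial of degree at most $N$. By Rolle's theorem, there are at most $N+1$ solutions $q$, and each determines $C^1-C^2$.

(b). Suppose that such a law exists, and let $\tau(p)$ be the total tax on route $p$. Under $Q^*$, the probability of a route is proportional to its probability under $R$ times $e^{-\mathrm{cost}/\alpha}$.

Let $p$ and $p'$ be either the bypass and a ladder route, or two ladder routes that differ at exactly one fork. The union of their links contains no third route. Letting the costs of all other links tend to infinity leaves a binary choice with an arbitrary cost difference. Hence $\tau(p)-\tau(p')$ has a logistic law of scale $\alpha$, up to a shift. All these differences thus have the same finite variance $s^2>0$.

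Since taxes add along a route, we can write
\[
\tau(x)-\tau(\text{bypass})=A+\sum_{l=1}^5\big(x_l-\tfrac12\big)D_l ,
\]
where $D_l$ is the tax difference at fork $l$, and $A$ is the average of the left side over $x\in\{0,1\}^5$. Take variances and average over $x$. The cross terms cancel, which leaves
\[
s^2=\mathrm{Var}(A)+\tfrac54s^2 .
\]
This is impossible.

\end{document}
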